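# Half a Dimension Less: How Much Data the Stability of Learning-Based Control Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for learning-based control usually rest on a bound for the model error at every state. Such bounds give sufficient data densities, but they do not show how much data is actually required. We answer this question for nonlinear systems with an unknown Lipschitz or Hölder term, Gaussian measurement noise, control laws of bounded gain, and tasks in which the state keeps moving. We introduce a measure of an arbitrary training set, the path gap, which yields a Lyapunov certificate for all control laws at once. Uniformly over nearby references, no learning method improves on the resulting tracking bound by more than a polylogarithmic factor. We then determine the number of samples needed to stabilize every $s$-smooth system in dimension $d\ge2$ that is stabilizable with margin $\gamma$. It is of order $\gamma^{-2-(d-1/2)/s}$, with no logarithmic gap, for passive and active sampling alike. Stabilization therefore costs exactly half a dimension less than uniform approximation of the dynamics.

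## 1. Introduction

Controllers built on nonparametric models are now routinely equipped with stability guarantees. These are typically obtained in two steps: the model error is bounded at every state, and the bound is inserted into the derivative of a Lyapunov function (Berkenkamp et al., 2016; Lederer et al., 2019). This reduces control to uniform approximation. It leaves open whether the data demanded by the argument are also demanded by the control problem.

Lederer et al. (2021a,b) made the demand explicit. Their $\rho$-gap compares the local density of training points with a density that ensures the Lyapunov condition, and Lederer et al. (2023) used a related density to obtain vanishing tracking errors. These conditions are sufficient and come without a converse. Necessary and sufficient conditions on data are known for linear systems (van Waarde et al., 2020). For nonlinear systems, Boffi et al. (2020) and Siegelmann et al. (2026) bound the number of trajectories needed to verify a given system. Koochakzadeh and Makin (2026) obtain sharp rates for the probability of violating a decrease condition, with parametric predictors and a fixed synthesis rule.

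The closest statistical result is due to Koltchinskii et al. (2007). They showed that noise averages out along an integral curve, so that a single curve is estimated as though the dimension were $d-1$; see also Chen and Gao (2025). This does not settle the control problem, because a learned controller selects its trajectories after seeing the noise, and one data set must support all of them.

We show that the correct dimension for control is $d-\frac12$. For an arbitrary data set, the relevant quantity is the amount of data along segments of width $h$ and length $\sqrt h$ that point in the direction of motion. We turn this into a measure that certifies stability and also bounds from below the tracking error of every learning method. We then find the optimal sample size up to a constant factor. For Lipschitz dynamics, the optimal ultimate tracking error from $N$ samples is of order $N^{-1/(d+3/2)}$, whereas uniform error bounds give $(\log N/N)^{1/(d+2)}$.

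The proofs adapt several known ideas. The scaling width $=$ length$^2$ is that of curvelets and filament detection (Candès and Donoho, 2004; Arias-Castro et al., 2006). We estimate linear functionals through their modulus of continuity (Donoho, 1994) and fit models to linear residual tests (Nemirovski, 1985). The lower bounds use Assouad's method (Tsybakov, 2009).

Section 2 states the problem. Section 3 introduces the path gap and the corresponding error bound, and Section 4 relates it to control performance in both directions. Section 5 determines the optimal sample size, and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Statement

We study the system
$$\dot x=g(x,u)+f(x),\qquad x\in\mathbb R^d,\quad d\ge2,\quad u\in\mathbb U,\tag{1}$$
where $g$ is a known model and $f$ is the unknown remainder. We assume neither full actuation nor affinity in $u$. The region of interest is a compact set $\mathbb X\supset[-4,4]^d$.

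**Assumption 1.** The data set $\mathbb D_N$ consists of states $x^{(n)}\in\mathbb R^d$ and targets $y^{(n)}=f(x^{(n)})+\epsilon^{(n)}$, $n=1,\dots,N$, with independent noise $\epsilon^{(n)}\sim\mathcal N(0,\sigma^2I_d)$, $\sigma>0$.

Sampling is *passive* if the states are fixed in advance. It is *active* if $x^{(n)}$ may depend on earlier measurements and on independent randomization.

For a scalar function $w$, write
$$\|w\|_L=\max\{\sup|w|,\operatorname{Lip}(w)\},\qquad \|w\|_{\mathbb D}^2=\sum_n w(x^{(n)})^2 .$$
Let $\mathcal F_1$ be the set of vector fields whose components satisfy $\|f_i\|_L\le1$. For $s>1$, let $\mathcal F_s$ consist of those $f\in\mathcal F_1$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $1$.

**Assumption 2.** The unknown function belongs to $\mathcal F_s$ for a known $s\ge1$.

Other bounds than $1$ are covered by rescaling time. Sections 3 and 4 use only $s=1$.

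**Assumption 3.** Control laws $u=\pi(x,t)\in\mathbb U$ are *admissible*: the map $(x,t)\mapsto g(x,\pi(x,t))$ is bounded by $K$ and $K$-Lipschitz.

A control law may depend on the data in any way. For a model $\mu\in\mathcal F_1$, the closed loop
$$F_\mu(x,t)=g(x,\pi(x,t))+\mu(x)$$
is bounded by $\Lambda=K+\sqrt d$ and is $\Lambda$-Lipschitz.

A *task* consists of $g$, $\mathbb U$, a set $\mathbb X_0$ of initial states, and closed sets $\mathbb S(t)\subset\mathbb X$. A control law *solves* the task if $x(0)\in\mathbb X_0$ implies $x(t)\in\mathbb S(t)$ for all $t\ge0$. Shrinking balls $\mathbb S(t)$ express ultimate boundedness with a prescribed transient, and a constant set expresses safety.

Certificates are continuously differentiable functions $V(x,t)$, normalized so that the level of interest is $1$. We write
$$\mathbb V(t)=\{x:V(x,t)\le1\},\qquad \dot V_\mu=\partial_tV+(\nabla_xV)^TF_\mu ,$$
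and always require $\mathbb V(t)\subset\mathbb X$.

Finally, we fix $a_0\ge2$ and $v\in(0,\frac12]$. A *reference* is a curve in $\mathbb X$ whose velocity is bounded by $a_0$ and $a_0$-Lipschitz. It is *moving* if its speed is at least $v$. We set $k_c=2\sqrt d+1$ and assume $K\ge a_0+\sqrt d+k_c(1+a_0)$, which makes the tracking law used below admissible.

Constants $C$ may change from line to line and depend only on $d,s,\mathbb X,K,a_0,v$. The symbol $\asymp$ means equality up to such constants, and $e_1,e_2$ are coordinate vectors.

## 3. Error Bounds Along Trajectories

A model error affects the state through its integral along the trajectory. We therefore bound these integrals directly.

### 3.1 The Path Gap

Let $a=\Lambda(\Lambda+1)$. A *path* is a curve $c:[0,\tau]\to\mathbb R^d$ with $0<\tau\le1$ and $c(0)\in\mathbb X$, whose velocity is bounded by $a$ and $a$-Lipschitz. Pieces of references are paths, and so are pieces of solutions of any admissible closed loop that start in $\mathbb X$. The accumulated error of a model $\mu$ along a path is
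$$E_\mu(c)=\max_{t\le\tau}\Big\|\int_0^t(f-\mu)(c(t'))\,dt'\Big\| .$$
For integers $k\ge0$, put $h_k=4^{-k}$. Let $\mathcal I_k$ be the partition of $[0,1]$ into *windows* of length $\sqrt{h_k}=2^{-k}$.

**Definition 1.** For $I\in\mathcal I_k$, let
$$\omega_k(c,I)=\sup\Big\{\int_{I\cap[0,\tau]}w(c(t))\,dt:\ 0\le w\le h_k,\ \operatorname{Lip}(w)\le1,\ \|w\|_{\mathbb D}\le\sigma\Big\}.\tag{2}$$
The *path gap* of the data set along $c$ is
$$\varrho(c)=\frac1\tau\max_{k\ge0}\sum_{I\in\mathcal I_k}\omega_k(c,I).$$

The last constraint in (2) says that the data cannot reliably distinguish $w$ from zero. Thus $\omega_k$ is the largest impulse that an undetectable error of height $h_k$ can exert during one window. Each window has its own noise budget. The reason is that bounded acceleration allows a sideways displacement of order $h_k$ in time $\sqrt{h_k}$, so a path can meet or avoid such an error separately in each window.

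The path gap depends only on the sampling states, and it never increases when data are added. It can be compared with the $M$-fill distance $\phi_M(x)$ of Lederer et al. (2021a), the distance from $x$ to its $M$-th nearest sampling state.

**Lemma 2.** For every path and every $M\le N$,
$$\varrho(c)\le\frac1\tau\int_0^\tau\phi_M(c(t))\,dt+\frac{\sigma}{\sqrt M}.$$
If $\phi_M\le h$ along $c$, $\tau\ge\sqrt h$, and $\nu^T\dot c\ge v'>0$ for a fixed unit vector $\nu$, then also
$$\varrho(c)\le h+2\sigma\sqrt{\frac{\sqrt h}{v'M}} .$$

The first bound is the time average of the usual pointwise error. The second shows that motion increases the effective number of neighbors from $M$ to about $Mv'/\sqrt h$.

### 3.2 A Bound That Is Uniform Over Paths

Given a finite set $\mathcal A\subset\mathbb R^N$ and $\delta\in(0,1)$, put $\beta=2\log(2d|\mathcal A|/\delta)$. We call $\mu\in\mathcal F_1$ *consistent* if
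$$\Big|\sum_n\alpha_n\big(y_i^{(n)}-\mu_i(x^{(n)})\big)\Big|\le\sigma\sqrt\beta\,\|\alpha\|\qquad\text{for all }\alpha\in\mathcal A,\ i=1,\dots,d.\tag{3}$$

**Theorem 3.** Consider any passive data set with $N\ge\max\{2,\sigma^{-2}\}$. There is a set $\mathcal A$ of at most $CN^{8d+4}$ vectors, independent of the targets, with the following property. With probability at least $1-\delta$, the function $f$ is consistent, and
$$E_\mu(c)\le\kappa\,\tau\varrho(c),\qquad \kappa=C\log N\sqrt{\log(N/\delta)},$$
holds simultaneously for all consistent models $\mu$ and all paths of duration $\tau\ge1/N$.

No regularity of the sampling states is required. Finding a consistent model is a linear feasibility problem in the values $\mu_i(x^{(n)})$, followed by Lipschitz extension. Its size is polynomial in $N$ for fixed $d$, although the exponent is large.

## 4. The Path Gap as an Information Measure for Control

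Theorem 3 does not give the pointwise accuracy needed to conclude $\dot V_f<0$, and $V$ may increase along true trajectories. The next result shows that a Lyapunov condition for one model is nevertheless enough. The *nominal path* from $(x_0,t_0)$ is the solution of $\dot c(t)=F_\mu(c(t),t_0+t)$ with $c(0)=x_0$. Put $C_0=(2+\Lambda)e^\Lambda$.

**Theorem 4.** Let $\mu\in\mathcal F_1$, let $\pi$ be admissible, and let $\tau_0,r>0$. Suppose that each $(x_0,t_0)$ with $V(x_0,t_0)=1$ has a duration $\tau\in[\tau_0,1]$ and a margin $m\le r/\tau$ such that the nominal path $c$ of this duration satisfies:

- **(a)** $\dot V_\mu(x,t)+m\|\nabla_xV(x,t)\|<0$ whenever $V(x,t)=1$, $t\in[t_0,t_0+\tau]$ and $\|x-c(t-t_0)\|\le\tau m$;
- **(b)** $C_0E_\mu(c)\le\tau m$.

Then every solution of the true closed loop with $x(0)\in\mathbb V(0)$ satisfies $\operatorname{dist}(x(t),\mathbb V(t))\le r$ for all $t\ge0$.

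On the event of Theorem 3, for consistent $\mu$ and $\tau_0\ge1/N$, condition (b) follows from
$$C_0\,\kappa\,\varrho(c)\le m.\tag{4}$$

Conditions (a) and (4) involve only known quantities. Since a single event covers all paths, $\mu$, $\pi$ and $V$ may all be chosen after seeing the data. In particular, $\pi$ may be designed from a Gaussian process model, with $\mu$ used only in the certificate.

To see that the path gap also describes the achievable performance, consider $\dot x=f(x)+u$ with $\mathbb U=\mathbb R^d$ and the tracking law
$$\pi(x,t)=\dot x_{\rm ref}(t)-\mu(x)-k_c\operatorname{sat}(x-x_{\rm ref}(t)),\tag{5}$$
where $\operatorname{sat}$ is the projection onto the unit ball. We compare (5) with arbitrary *tracking schemes*. These are possibly randomized rules that assign an admissible control law to the data and the curve to be tracked.

**Theorem 5.** Consider any passive data set as in Theorem 3.

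1. On the event of Theorem 3, for every consistent $\mu$, every reference, and every initial error of norm at most $1$, the law (5) achieves, for $t>0$,
$$\|x(t)-x_{\rm ref}(t)\|\le e^{-t}\|x(0)-x_{\rm ref}(0)\|+C\kappa\max_{j\in\mathbb N_0,\,j<t}\varrho\big(x_{\rm ref}|_{[j,j+1]}\big).$$
2. Let $c$ be a moving reference on $[0,1]$, and let $\eta>0$. For every tracking scheme there is an $f\in\mathcal F_1$ for which the following holds with probability at least $1/4$. For some curve $c'$ with $\|c'-c\|_{C^2}\le\eta$, every solution under the control law assigned to $c'$ satisfies
$$\max_{t\le1}\|x(t)-c'(t)\|\ge \varrho(c)/C_\eta .$$
The constant $C_\eta$ may depend on $\eta$, but not on $c$, $\sigma$, $N$ or the sampling states.

Here $\|\cdot\|_{C^2}$ is the largest supremum norm of a curve and its first two derivatives. The second part limits actual tracking errors, whichever way the controller is designed or analyzed.

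Theorem 5 also gives a criterion for data selection. Let $\mathcal R$ be a family of moving references on $[0,1]$, and choose a subset of prescribed size that minimizes $\sup_{c\in\mathcal R}\varrho(c)$. Its worst tracking error on $\mathcal R$ is within a polylogarithmic factor of the best worst-case error on the $\eta$-neighborhood of $\mathcal R$. This comparison is over all schemes and all subsets of that size chosen independently of the targets.

## 5. Optimal Sampling Strategies

We now let the learner place the samples and ask how many are needed.

**Definition 6.** Given a task, $f$ is *$\gamma$-stabilizable* if there are an admissible $\pi$ and a certificate $V$ such that $\mathbb X_0\subset\mathbb V(0)$, the closed $\gamma$-neighborhood of $\mathbb V(t)$ lies in $\mathbb S(t)$, and
$$\dot V_f+\gamma\|\nabla_xV\|<0,\qquad \|F_f\|\ge v\qquad\text{wherever }V=1 .$$
Let $N^*(\gamma,\delta)$ be the least $N$ such that every task has a learner with the following property. For each $\gamma$-stabilizable $f\in\mathcal F_s$, the learner uses at most $N$ active samples and, with probability at least $1-\delta$, returns an admissible control law that solves the task.

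The learner knows the task, but not $\pi$ or $V$. The speed condition concerns only the boundary of the certified set. It excludes regulation to a vanishingly small neighborhood of a resting state, where no averaging takes place.

**Theorem 7.** There is $\gamma_0>0$, which may also depend on $\sigma$, such that for $\gamma\le\gamma_0$ and $\delta\le1/8$,
$$N^*(\gamma,\delta)\asymp\sigma^2\,\gamma^{-2-\frac{d-1}{s}}\Big(\gamma^{-\frac1{2s}}+\log\frac1\delta\Big).\tag{6}$$
The upper bound is attained by passive sampling on a grid that does not depend on the task. For every $f\in\mathcal F_s$, stabilizable or not, this learner returns a control law that fails the task with probability at most $\delta$; it may decline to return one.

The lower bound holds for a tracking task for $\dot x=f(x)+u$. With a saturated input, the lower bound $\sigma^2\gamma^{-2-(d-1/2)/s}/C$ already holds for a task of period $O(\gamma^{-(d-1)/s})$.

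For comparison, making the uniform error smaller than $\gamma$ on a cube takes a number of samples of order $\gamma^{-2-d/s}\log(1/\gamma)$ (Stone, 1982). At fixed confidence, (6) is smaller by the factor $\gamma^{-1/(2s)}\log(1/\gamma)$.

The exponent has a simple explanation. At resolution $h=\gamma^{1/s}$, a path crosses $1/h$ cells, which saves one dimension. There are $\exp(\Theta(h^{-1/2}))$ distinguishable paths, which costs half a dimension. The two tasks in the lower bound show that this cost arises in two ways: the reference may visit many paths, or the controller may have to find one good path among many.

**Corollary 8.** Consider $\dot x=f(x)+u$, let $N$ be large, and put
$$\bar e_N=(\sigma^2/N)^{s/(2s+d-1/2)} .$$
With probability at least $7/8$, one model learned from $N$ passive samples makes (5) achieve $\limsup_{t\to\infty}\|x-x_{\rm ref}\|\le C\bar e_N$ for all moving references.

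Conversely, there is a periodic moving reference for which every active learner, for some $f\in\mathcal F_s$, incurs $\limsup_{t\to\infty}\|x-x_{\rm ref}\|\ge\bar e_N/C$ with probability at least $1/4$.

## 6. Conclusion

The path gap measures the value of a training set for control from above and from below, and the optimal sample size for stabilization is that of a regression problem in dimension $d-\frac12$. In the worst case over tasks, active sampling does not improve this order.

The results concern Lipschitz and Hölder classes. The lower bounds do not apply under stronger prior knowledge, such as a squared exponential Gaussian process prior. We have not optimized the dependence of the constants on dimension and gain, and the learner for general tasks is not computationally efficient.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- E. Arias-Castro, D. Donoho, and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* 34, 2006.
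- F. Berkenkamp, R. Moriconi, A. Schoellig, and A. Krause. Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes. *CDC*, 2016.
- N. Boffi, S. Tu, N. Matni, J.-J. Slotine, and V. Sindhwani. Learning stability certificates from data. *CoRL*, 2020.
- E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57, 2004.
- X. Chen and W. Y. Gao. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673, 2025.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
- A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- V. Koltchinskii, L. Sakhanenko, and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35, 2007.
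- A. Koochakzadeh and J. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
- A. Lederer, J. Umlauft, and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.
- A. Lederer, A. Capone, J. Umlauft, and S. Hirche. How training data impacts performance in learning-based control. *IEEE Control Syst. Lett.* 5, 2021a.
- A. Lederer, A. Capone, T. Beckers, J. Umlauft, and S. Hirche. The impact of data on the stability of learning-based control. *L4DC*, 2021b.
- A. Lederer, J. Umlauft, and S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415, 2023.
- A. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23, 1985.
- R. Siegelmann, F. Paganini, and E. Mallada. Stability analysis and data-driven verification via recurrent Lyapunov functions. arXiv:2608.26447, 2026.
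- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. van Waarde, J. Eising, H. Trentelman, and M. K. Camlibel. Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Automat. Control* 65, 2020.

## Appendix A. Error Bounds for Arbitrary Data Sets

**Proof of Lemma 2.** Let $w$ be feasible in (2), and let $\mathcal M(t)$ index the $M$ sampling states nearest to $c(t)$. Then
$$w(c(t))\le\phi_M(c(t))+\frac1M\sum_{n\in\mathcal M(t)}w(x^{(n)}).$$
By Cauchy–Schwarz, the last term is at most $\sigma/\sqrt M$. This gives the first bound.

For the second bound, scales with $h_k\le h$ contribute at most $h$, so assume $h_k>h$. Truncate the windows to $[0,\tau]$. The integral of the last term over a window $I$ has the form $\sum_np_nw(x^{(n)})$ with $\sum_np_n=|I|$. The path spends time at most $2h/v'$ within distance $h$ of any point, so $0\le p_n\le2h/(v'M)$. Hence
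$$\omega_k(c,I)\le h|I|+\sigma\sqrt{2h|I|/(v'M)} .$$
At most $2\tau/\sqrt h$ windows have positive length, so $\sum_I\sqrt{|I|}\le\sqrt2\,\tau h^{-1/4}$. Summing proves the claim. ∎

**Proof of Theorem 3.** We decompose every path integral into functionals from one finite family and construct a test for each of them.

*Step 1: decomposition.* Put $J=\lceil\log_2N\rceil$ and $\lambda=a+\sqrt d$. Extend $c$ to $[0,1]$ with constant velocity. For $k\le J$, round the values $c(j2^{-k})$ to the lattice $h_k\mathbb Z^d$, interpolate them linearly, and round the interpolant to the same lattice. Call the result $z_k(t)$. Linear interpolation has error at most $ah_k/8$, so
$$\|z_k(t)-c(t)\|\le\lambda h_k .$$
For a lattice point $z$, let $S_k(z)=\{n:\|x^{(n)}-z\|\le2\lambda h_k\}$. Since $\|z_k(t)-z_{k-1}(t)\|\le5\lambda h_k$ and $2\lambda h_{k-1}=8\lambda h_k$, we have
$$S_k(z_k(t))\subset S_{k-1}(z_{k-1}(t)).\tag{7}$$

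Let $m_k(t;w)$ be the mean of $w(x^{(n)})$ over $S_k(z_k(t))$, or $w(z_k(t))$ if this set is empty. Set $m_{-1}=0$ and $\Delta_k=m_k-m_{k-1}$. Then
$$|m_k(t;w)-w(c(t))|\le3\lambda h_k\|w\|_L,\qquad|\Delta_k(t;w)|\le15\lambda h_k\|w\|_L .\tag{8}$$
For $k\le J$, $I\in\mathcal I_k$ and $t\in h_J\mathbb Z\cap[0,\tau]$, define the linear functional
$$\Phi(w)=\int_{I\cap[0,t]}\Delta_k(t';w)\,dt' .$$
It is determined by $k$, $I$, $t$ and at most four lattice points in a bounded set, namely the rounded values at the ends of $I$ and of its parent window. As $c$ ranges over all paths, at most $CN^{8d+4}$ functionals arise.

*Step 2: the modulus of each functional.* We claim that, for every path that generates $\Phi$,
$$\Omega(\Phi):=\sup\{\Phi(w):\|w\|_L\le1,\ \|w\|_{\mathbb D}\le\sigma\}\le C\,\omega_k(c,I).\tag{9}$$
Take $w$ in this supremum. For each lattice point $z$ visited by $z_k$ during $I$, put
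$$D_z=\sup\{|\Delta_k(t';w)|:t'\in I,\ z_k(t')=z\}\le15\lambda h_k .$$
If $S_k(z)$ is nonempty, then by (7) both means in $\Delta_k$ are taken over at least $|S_k(z)|$ samples. All these samples lie within $13\lambda h_k$ of $z$. Jensen's inequality gives
$$|S_k(z)|D_z^2\le4\sum_{n:\ \|x^{(n)}-z\|\le13\lambda h_k}w(x^{(n)})^2 ,$$
and this is trivial if $S_k(z)$ is empty. Each sample appears for at most $C$ lattice points, so $\sum_z|S_k(z)|D_z^2\le C\sigma^2$. Now define
$$\tilde w(x)=\max_zD_z\min\Big\{1,\Big(2-\frac{\|x-z\|}{\lambda h_k}\Big)_+\Big\}.$$
This function satisfies $0\le\tilde w\le15\lambda h_k$, $\operatorname{Lip}(\tilde w)\le15$ and $\|\tilde w\|_{\mathbb D}^2\le\sum_z|S_k(z)|D_z^2\le C\sigma^2$. Thus $\tilde w/C$ is feasible in (2). Moreover, $\tilde w(c(t'))\ge|\Delta_k(t';w)|$ on $I$. This proves (9).

*Step 3: the tests.* Consider pairs $(w,\xi)$ of a bounded Lipschitz function and a vector in $\mathbb R^N$, with norm $\max\{\|w\|_L,\|\xi\|/\sigma\}$. On the subspace where $\xi_n=w(x^{(n)})$, the functional $\Phi$ has norm $\Omega(\Phi)$. A Hahn–Banach extension provides $\alpha\in\mathbb R^N$ with
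$$\sigma\|\alpha\|\le\Omega(\Phi),\qquad\Big|\Phi(w)-\sum_n\alpha_nw(x^{(n)})\Big|\le\Omega(\Phi)\|w\|_L\quad\text{for all }w.\tag{10}$$
Let $\mathcal A$ contain one such vector for each $\Phi$. By the Gaussian tail bound and a union bound, $f$ satisfies (3) with probability at least $1-\delta$.

*Step 4: summation.* On this event, let $\mu$ be consistent and put $w=f_i-\mu_i$. Then $\|w\|_L\le2$, and (3), (9) and (10) give
$$|\Phi(w)|\le2(1+\sqrt\beta)\,\Omega(\Phi)\le C\sqrt\beta\,\omega_k(c,I).$$
Sum over $k\le J$ and $I\in\mathcal I_k$. The differences telescope to $m_J$. Replacing $m_J$ by $w\circ c$ costs at most $Ch_J\le CN^{-2}$ by (8), and so does rounding an arbitrary $t\le\tau$ down to the time grid. Hence
$$E_\mu(c)\le C(J+1)\sqrt\beta\,\tau\varrho(c)+CN^{-2}.$$
The constant function $\min\{1,\sigma/\sqrt N\}\ge1/N$ is feasible for $k=0$. Therefore $\tau\varrho(c)\ge N^{-2}$, and the last term is absorbed. Finally, $\beta\le C\log(N/\delta)$. ∎

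## Appendix B. Stability and Tracking Guarantees

**Proof of Theorem 4.** Suppose the true solution satisfies $V=1$ at some time, which we shift to $0$. Let $\tau,m,c$ belong to this point, and write $E=E_\mu(c)$. We have
$$x(t)-c(t)=\int_0^t\big(F_f(x,t')-F_f(c,t')\big)\,dt'+\int_0^t(f-\mu)(c)\,dt' .$$
Gronwall's inequality gives $\|x-c\|\le e^\Lambda E$ on $[0,\tau]$. Define
$$\xi(t)=c(t)+\frac t\tau\big(x(\tau)-c(\tau)\big).$$
This curve agrees with $x$ at both ends. By (b),
$$\|\xi-c\|\le\tau m,\qquad\|\xi-x\|\le2e^\Lambda E\le\tau m,\qquad\|\dot\xi-F_\mu(\xi,t)\|\le(\tau^{-1}+\Lambda)e^\Lambda E\le m .$$
By (a), the function $V(\xi(t),t)$ has negative derivative whenever it equals $1$, so it never exceeds $1$. Hence $x(t)$ stays within $\tau m\le r$ of $\mathbb V(t)$ on $[0,\tau]$, and $x(\tau)\in\mathbb V(\tau)$.

The solution then remains in $\mathbb V(t)$ until $V=1$ holds again, and the argument repeats. Each repetition takes time at least $\tau_0$, so all $t\ge0$ are covered. The last assertion is immediate from Theorem 3. ∎

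**Proof of Theorem 5, part 1.** Put $\tilde x=x-x_{\rm ref}$. Since $\|f-\mu\|\le2\sqrt d<k_c$, the error enters the unit ball in finite time and never leaves it. There the saturation is inactive.

On $[j,j+1]$, put $E=E_\mu(x_{\rm ref}|_{[j,j+1]})$ and $\xi(t)=\tilde x(t)-\int_j^t(f-\mu)(x_{\rm ref})\,dt'$. Then
$$\dot\xi=-k_c\tilde x+(f-\mu)(x)-(f-\mu)(x_{\rm ref}).$$
The function $f-\mu$ is $(k_c-1)$-Lipschitz, and $\|\tilde x-\xi\|\le E$. So the upper right derivative of $\|\xi\|$ is at most $-\|\xi\|+2k_cE$. It follows that
$$\|\tilde x(t)\|\le e^{-(t-j)}\|\tilde x(j)\|+(2k_c+1)E,\qquad t\in[j,j+1].\tag{11}$$
Iterating and applying Theorem 3 proves the claim. ∎

## Appendix C. Necessity of the Path Gap

**Lemma 9.** Let $\pi$ be admissible for $g(x,u)=u$, and let $f,f'\in\mathcal F_1$. Suppose both closed loops have a solution within distance $\bar e$ of a curve $c$ on a time interval $T$ of length at most $1$. Then
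$$\Big\|\int_T(f-f')(c(t))\,dt\Big\|\le C_1\bar e,\qquad C_1=2(2+\Lambda).$$

*Proof.* Write $T=[t_1,t_2]$. In the integral equation of the first solution, replace the solution by $c$. This gives
$$\Big\|c(t_2)-c(t_1)-\int_T\big(f(c)+\pi(c,t)\big)\,dt\Big\|\le(2+\Lambda)\bar e .$$
The same holds for $f'$, and the triangle inequality finishes the proof. ∎

The next lemma is a form of Assouad's argument. It applies to any notion of success of a learner's output.

**Lemma 10.** Let $f_\theta=f_0+e_1\sum_{j\in\mathcal J}\theta_jw_j$ for $\theta\in\{0,1\}^{\mathcal J}$, with $\mathcal J$ finite. For weights $b_j\ge0$ with sum $B>0$, put $H(\theta,\theta')=\sum_jb_j|\theta_j-\theta'_j|$. Consider a possibly active learner, and assume:

1. its samples always satisfy $\sum_jb_j\|w_j\|_{\mathbb D}^2\le\sigma^2B/4$;
2. if one output succeeds for both $f_\theta$ and $f_{\theta'}$, then $H(\theta,\theta')\le B/8$.

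Then the learner fails for some $f_\theta$ with probability at least $2/7$.

*Proof.* Let $\theta$ be uniformly distributed, and let $\theta^j$ be $\theta$ with bit $j$ flipped. By the chain rule, the Kullback–Leibler divergence between the laws of the data under $\theta$ and $\theta^j$ is $\mathbb E_\theta\|w_j\|_{\mathbb D}^2/(2\sigma^2)$. Let $\mathrm{TV}_j$ be their total variation distance, averaged over $\theta$. Pinsker's and Jensen's inequalities give $\sum_jb_j\mathrm{TV}_j\le B/4$.

Every estimator $\hat\theta$ errs in bit $j$ with probability at least $(1-\mathrm{TV}_j)/2$. Hence $\mathbb E\,H(\hat\theta,\theta)\ge3B/8$.

Take for $\hat\theta$ the first parameter for which the output succeeds, or any parameter if there is none. If $p$ is the average failure probability, then $\mathbb E\,H(\hat\theta,\theta)\le(1-p)B/8+pB$. Thus $p\ge2/7$. ∎

**Proof of Theorem 5, part 2.** Choose $k$ attaining $\varrho(c)$, and put $\ell=2^{-k}$ and $h=\ell^2$. For each $I\in\mathcal I_k$, choose $w$ attaining at least half of the supremum in (2), and define
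$$w_I=\tfrac12\min\{w,\ (h-\operatorname{dist}(\cdot,c(I)))_+\}.$$
Then $\|w_I\|_{\mathbb D}\le\sigma/2$ and $\int_Iw_I(c)\,dt\ge\omega_k(c,I)/4$. Also, $w_I$ vanishes at distance $h$ or more from $c(I)$.

We will construct a family $\mathcal J$ of windows, an interval $T$ containing them, and curves $c_S$ for nonempty $S\subset\mathcal J$ with $\|c_S-c\|_{C^2}\le\eta$. The functions $w_I$, $I\in\mathcal J$, will have disjoint supports. With $b_I=\int_Tw_I(c)\,dt$, they will satisfy
$$\int_Tw_I(c_S)\,dt=b_I\mathbf 1\{I\in S\},\qquad B=\sum_{I\in\mathcal J}b_I\ge\varrho(c)/C_\eta .\tag{12}$$

This suffices. The fields $f_\theta=e_1\sum_I\theta_Iw_I$ belong to $\mathcal F_1$. Say that the scheme succeeds if every $c_S$ is tracked within $\bar e=B/(16C_1)$ by some solution. Suppose it succeeds for $\theta$ and $\theta'$. Apply Lemma 9 with $S=\{I:\theta_I>\theta_I'\}$ and with $S=\{I:\theta_I<\theta_I'\}$, omitting empty sets. This yields $H(\theta,\theta')\le2C_1\bar e=B/8$, so Lemma 10 proves the theorem.

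For the construction, let $\tau_1$ be the largest power of two not exceeding $v/(4a_0)$. Fix a large integer $p\ge8$ and a small $\ell_0\le\tau_1$, both depending on $\eta$.

If $\ell>\ell_0$, there are fewer than $1/\ell_0$ windows. Let $\mathcal J$ contain only the window with the largest $\omega_k$, and take $T=[0,1]$ and $c_{\mathcal J}=c$. Then (12) holds.

Now let $\ell\le\ell_0$. Group the windows by the dyadic interval of length $\tau_1$ that contains them and by their index modulo $p$. Let $\mathcal J$ be the group with the largest sum of $\omega_k$, and let $T$ be its dyadic interval. Then $B\ge\tau_1\varrho(c)/(4p)$.

Let $\nu_1$ be the direction of $\dot c$ at the start of $T$, and let $\nu_2$ be a unit vector orthogonal to it. On $T$,
$$\nu_1^T\dot c\ge3v/4,\qquad|\nu_2^T\dot c|\le v/4 .$$
The arcs $c(I)$, $I\in\mathcal J$, are at least $\frac34v(p-1)\ell>2h$ apart, so the supports are disjoint.

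Choose smooth functions $0\le\chi_I\le1$ of time with disjoint supports. Let $\chi_I$ equal $1$ within distance $\ell$ of $I$, and let its first two derivatives be bounded by $C/(p\ell)$ and $C/(p\ell)^2$. Put
$$c_S=c+2h\,\nu_2\sum_{I\in\mathcal J\setminus S}\chi_I .$$
Then $\|c_S-c\|_{C^2}\le C\max\{\ell^2,\ell/p,p^{-2}\}\le\eta$.

Suppose $w_I(c_S(t))>0$ for some $t\in T$. Then $\|c_S(t)-c(t')\|<h$ for some $t'\in I$. The $\nu_1$-component gives $|t-t'|<4h/(3v)\le\ell$, so $\chi_I(t)=1$. If $I\notin S$, the $\nu_2$-component of $c_S(t)-c(t')$ is at least $2h-h/3>h$, which is a contradiction. If $I\in S$, then $c_S=c$ within distance $\ell$ of $I$, and both $w_I(c_S)$ and $w_I(c)$ vanish on the rest of $T$. This proves (12). ∎

## Appendix D. The Optimal Sample Size

**Proof of Theorem 7, upper bound.** We use two standard facts.

First, let $Z$ be a separable centered Gaussian process that vanishes at some index. Suppose its variances are at most $\bar\sigma^2$, and let $\mathcal C(r)$ be its covering numbers in the canonical metric. The inequalities of Dudley and Borell–TIS (Adler and Taylor, 2007) give, with probability at least $1-\delta$,
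$$\sup|Z|\le C\int_0^{\bar\sigma}\sqrt{\log\mathcal C(r)}\,dr+\bar\sigma\sqrt{2\log(2/\delta)} .\tag{13}$$
Second, for $\Delta\le1$, the paths of a fixed duration have a $\Delta$-net in the supremum norm with at most $\exp(C\Delta^{-1/2})$ elements (Kolmogorov and Tikhomirov, 1959).

*The estimator.* For small $h$, take
$$M=\big\lceil\sigma^2h^{1-2s}\big(h^{-1/2}+\log(1/\delta)\big)\big\rceil$$
measurements at every point $hz$, $z\in\mathbb Z^d$, within distance $2$ of $\mathbb X$. Let $\bar y_z$ be their mean.

In one dimension, interpolate on $[j,j+1]$ by the polynomial through the nodes $j,\dots,j+\lceil s\rceil$. The cardinal function of this rule is Lipschitz and compactly supported. Let $L$ be its $d$-fold tensor product, and put
$$\bar f(x)=\sum_zL(x/h-z)\,\bar y_z .$$
The rule reproduces polynomials of degree $\lceil s\rceil$. By Taylor's theorem, $\|\mathbb E\bar f-f\|\le Ch^s$ within distance $1$ of $\mathbb X$.

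*Noise along paths.* Put $\tau_0=v/(2a)$. Consider all paths of duration $\tau_0$ with initial speed at least $v$; they stay within distance $1$ of $\mathbb X$. For a vector field $w$, let $\|w\|_*$ be the supremum of $\|\int_0^tw(c)\,dt'\|$ over these paths and $t\le\tau_0$.

Each component of $\int_0^t(\bar f-\mathbb E\bar f)(c)\,dt'$ is a combination of independent $\mathcal N(0,\sigma^2/M)$ variables with coefficients
$$\alpha_z(c,t)=\int_0^tL(c(t')/h-z)\,dt' .$$
The path advances in its initial direction at speed at least $v/2$. It therefore spends time at most $Ch$ in the support of each basis function. Having bounded length, it meets at most $C/h$ supports. With $\Delta=\|c-c'\|_\infty+|t-t'|$, we obtain
$$\|\alpha(c,t)\|\le C\sqrt h,\qquad\|\alpha(c,t)-\alpha(c',t')\|\le C\sqrt h\,\Delta/h .$$
Apply (13) to each component, with $\delta/d$ in place of $\delta$. With probability at least $1-\delta$,
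$$\|\bar f-f\|_*\le Ch^s+C\sigma\sqrt{\frac hM}\Big(\int_0^1(rh)^{-1/4}dr+\sqrt{\log(1/\delta)}\Big)<C_2h^s\tag{14}$$
for a fixed constant $C_2$.

*The learner.* Choose $h$ by $2C_0C_2h^s=\tau_0\gamma$. The sample size is at most $CMh^{-d}$, which has the order (6) when $\gamma$ is small.

Fix a sequence $(\mu_j)$ that is dense among the $\gamma$-stabilizable members of $\mathcal F_s$, in the supremum norm on the closed $1$-neighborhood of $\mathbb X$. Fix associated pairs $(\pi_j,V_j)$ from Definition 6. The learner returns $\pi_j$ for the first $j$ with $\|\bar f-\mu_j\|_*<C_2h^s$, and declines if there is none.

Assume (14). If $f$ is $\gamma$-stabilizable, such an index exists by density. Whenever one exists, $\|f-\mu_j\|_*<2C_2h^s$. Nominal paths starting on $\{V_j=1\}$ have initial speed at least $v$. Theorem 4 therefore applies with $\tau=\tau_0$ and $m=r=\gamma$, and $\pi_j$ solves the task. ∎

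**Proof of Theorem 7, lower bound.** Throughout, $g(x,u)=u$ and $\gamma$ is small.

*Lanes and gates.* Fix smooth functions with values in $[0,1]$ as follows:

- $\psi$ is supported in $(\frac13,\frac23)$ and has integral $\frac14$;
- $\chi$ is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$;
- $\zeta$ is supported in the open unit ball of $\mathbb R^{d-1}$, and $\zeta(0)=1$.

For an integer $G$, put $h=\lambda_0G^{-2}$ and $A=\lambda_1h^s$. Here $\lambda_0\le1$ satisfies $2\lambda_0\|\chi''\|_\infty\le1$, and $\lambda_1\le1$ is a small constant. Take the largest $G$ with
$$A\ge\max\{192C_1,\,128(k_c+4)\}\,\gamma .$$
Then $h^s\asymp A\asymp\gamma$, $\gamma\le h/4$, and $G\gamma\to0$ as $\gamma\to0$.

Write $x=(x_1,x_\perp)$. The set of *lanes* is $\mathbb L=(10h\mathbb Z\cap[0,1])^{d-1}$, so $|\mathbb L|\asymp h^{1-d}$. For $j=(o,i)\in\mathbb L\times\{0,\dots,G-1\}$, define the *gate*
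$$w_j(x)=A\,\psi(Gx_1-i)\,\zeta\big((x_\perp-o)/h\big).\tag{15}$$
The gates have disjoint supports, and their derivatives of order $q\le\lceil s\rceil$ are bounded by $C\lambda_1h^{s-q}$. For small $\lambda_1$, all fields $f_\theta=e_1\sum_j\theta_jw_j$ lie in $\mathcal F_s$.

We use Lemma 10 with $b_j=A/(4G)$, so that $B=|\mathbb L|A/4$. Since $\sum_j\|w_j\|_{\mathbb D}^2\le NA^2$, its first condition holds for every sampling strategy if
$$N\le\frac{\sigma^2G|\mathbb L|}{4A^2}\asymp\sigma^2\gamma^{-2-(d-1/2)/s}.\tag{16}$$
For its second condition, it suffices to show that each lane contributes at most $A/32$ to $H(\theta,\theta')$.

*Tours.* In the $(x_1,x_2)$-plane, take the closed curve formed by the segments $[-1,2]\times\{0\}$ and $[-1,2]\times\{-2\}$ and two outer semicircles of radius $1$. Traverse it at unit speed, starting at the origin in direction $e_1$. A *pass* is a traversal of $[0,1]\times\{0\}$, during which we use local time $t\in[0,1]$.

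Add an offset $(0,o(t))$ that equals a lane during each pass. Between passes it either stays fixed or moves smoothly to an adjacent lane, with first two derivatives of size $O(h)$. Such a *tour* can visit every lane periodically with at most $2|\mathbb L|$ passes per period. It can also repeat each lane any number of times.

*The tracking task.* Let $x_{\rm ref}$ be a periodic tour whose passes are modified so that they include all curves
$$c_{o,S}(t)=(t,o)+he_2\sum_{i\notin S}\chi(Gt-i),\qquad o\in\mathbb L,\quad S\subset\{0,\dots,G-1\}.$$
Its speed tends to $1$ as $\gamma\to0$ and its acceleration is at most $2$, so it is a moving reference.

Let $\mathbb U=\mathbb R^d$ and $\mathbb X_0=\{x_{\rm ref}(0)\}$, and let $\mathbb S(t)$ be the closed ball of radius $2\gamma$ about $x_{\rm ref}(t)$. Every $f\in\mathcal F_s$ is $\gamma$-stabilizable. Indeed, take (5) with $\mu=f$ and $V=\|x-x_{\rm ref}\|^2/\gamma^2$. Where $V=1$, we have $\dot V_f+\gamma\|\nabla_xV\|=2-2k_c<0$ and $\|F_f\|\ge\frac12$.

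Call a control law successful if some solution has $\limsup_{t\to\infty}\|x-x_{\rm ref}\|<3\gamma$. This is weaker than solving the task. We have
$$\int_0^1w_{(o,i)}(c_{o,S})\,dt=\frac A{4G}\mathbf 1\{i\in S\},$$
and the gates of other lanes vanish on $c_{o,S}$.

Suppose one control law succeeds for $\theta$ and $\theta'$. In a sufficiently late period, apply Lemma 9 to the two sets $S$ on which $\theta-\theta'$ is positive and negative in lane $o$. This bounds the contribution of the lane by $6C_1\gamma\le A/32$. By Lemma 10, every learner satisfying (16) fails for some $f_\theta$ with probability at least $2/7>\delta$.

*The confidence term.* Under $f=0$, the gates of some lane $o$ receive at most $N/|\mathbb L|$ samples in expectation. Let $f'=e_1\sum_iw_{(o,i)}$. Its integral along the straight pass in that lane has norm $A/4>3C_1\gamma$. By Lemma 9, no control law succeeds for both $0$ and $f'$.

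The divergence between the two data laws satisfies $\mathrm{KL}\le NA^2/(2\sigma^2|\mathbb L|)$. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-\mathrm{KL}}$, and
$$N\ge\frac{2\sigma^2|\mathbb L|}{A^2}\log\frac1{4\delta}\asymp\sigma^2\gamma^{-2-(d-1)/s}\log\frac1\delta .$$
Together with (16), this proves the lower bound in (6).

*The task with a saturated input.* Let $\mathbb U=\{u:u_1\le1\}$. Let $x_{\rm ref}$ be an unmodified tour with at most $2|\mathbb L|$ passes per period, and let $\mathbb X_0=\{x_{\rm ref}(0)\}$. In the interior of a pass, let $\mathbb S(t)$ be the closed $2\gamma$-neighborhood of the segment $x_{\rm ref}(t)+[-2h,2h]e_2$. At all other times, let it be the closed ball of radius $2\gamma$ about $x_{\rm ref}(t)$.

Choose smooth functions $0\le\zeta^\pm\le1$, supported in the ball of radius $4$ in $\mathbb R^{d-1}$. Require $\zeta^++\zeta^-=1$ on the ball of radius $3$, and $\zeta^\pm(z)=0$ when $\pm z_1\ge1$. Define $w_j^\pm$ by (15) with $\zeta^\pm$ in place of $\zeta$. For signs $\theta_j$, put
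$$W_\theta=\sum_jw_j^{\theta_j},\qquad f_\theta=(k_c\gamma-W_\theta)\,e_1 .$$
Each gate now slows the system on one unknown side of the lane. For small $\lambda_1$, these fields lie in $\mathcal F_s$. After identifying signs with bits, they have the form required in Lemma 10, with disjointly supported functions $w_j^--w_j^+$ bounded by $A$. So (16) again implies its first condition.

Let $x_\theta$ be the reference with $2he_2\sum_i\theta_{(o,i)}\chi(Gt-i)$ added during each pass in lane $o$. Since $\gamma\le h$ and $G\gamma\le1/12$, the function $W_\theta$ vanishes within distance $\gamma$ of $x_\theta$. Use as control law the projection onto $\mathbb U$ of
$$\dot x_\theta-k_c\gamma e_1-k_c\operatorname{sat}(x-x_\theta).$$
It is admissible. The first component of $\dot x_\theta$ is at most $1$, so the projection is inactive within distance $\gamma$ of $x_\theta(t)$. There the closed loop equals $\dot x_\theta-k_c(x-x_\theta)$. Thus $V=\|x-x_\theta\|^2/\gamma^2$ shows that $f_\theta$ is $\gamma$-stabilizable.

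Suppose one admissible control law solves the task for $\theta$ and $\theta'$. Let $x$ and $x'$ be the two solutions during a pass in lane $o$. Since $u_1\le1$ and $x_1(1)-x_1(0)\ge1-4\gamma$, we have
$$\int_0^1W_\theta(x)\,dt\le(k_c+4)\gamma,$$
and the same holds for $W_{\theta'}(x')$.

The solutions start the pass within $4\gamma$ of each other, and $\|f_\theta-f_{\theta'}\|\le A$. By Gronwall's inequality, both stay within $CA$ of the curve $\hat x(t)=(t,x_\perp(t))$. This curve satisfies $\|\hat x_\perp-o\|\le3h$. Hence each gate of the lane at which $\theta$ and $\theta'$ differ contributes exactly $A/(4G)$ to $\int_0^1(W_\theta+W_{\theta'})(\hat x)\,dt$, and the other gates contribute nonnegative amounts.

Both $W_\theta$ and $W_{\theta'}$ are $C\lambda_1$-Lipschitz. The contribution of the lane to $H(\theta,\theta')$ is therefore at most
$$2(k_c+4)\gamma+C\lambda_1A\le A/32$$
for small $\lambda_1$, since this $C$ does not depend on $\lambda_1$. Lemma 10 completes the proof. ∎

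**Proof of Corollary 8.** Use the grid above with $\delta=1/8$ and $h^s$ a sufficiently large multiple of $\bar e_N$, so that at most $N$ samples are taken. From a dense sequence in $\mathcal F_s$, select the first $\mu$ with $\|\bar f-\mu\|_*<C_2h^s$. On the event (14), it exists and satisfies $\|f-\mu\|_*<2C_2h^s$.

Every unit piece of a moving reference is covered by $\lceil1/\tau_0\rceil$ consecutive paths of duration $\tau_0$. Its accumulated error is therefore at most $Ch^s$, and (11) gives the upper bound.

For the converse, take $\gamma$ to be a sufficiently small multiple of $\bar e_N$, so that (16) holds. The argument for the tracking task shows that, for some $f\in\mathcal F_s$ and with probability at least $2/7$, every solution has $\limsup_{t\to\infty}\|x-x_{\rm ref}\|\ge3\gamma$. ∎
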